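# Sparse Polyak has optimal sparsity among all step-size rules, from hard to soft thresholding

Claude

*Autonomous unpublished manuscript*

**Abstract.** To recover an $s^*$-sparse vector at condition number $\kappa$, Sparse Polyak keeps $\mathcal O(\kappa^2s^*)$ entries with hard thresholding and $\mathcal O(\kappa s^*)$ entries with reciprocal thresholding. The known quadratic lower bounds for hard thresholding are fixed points of a constant step size, and one long step leaves them. We ask whether a better step-size rule could take the place of shrinkage, and prove that it cannot. If an operator shrinks the retained entries by at most a fraction $\sigma$ of the threshold, then below a support size of order $s^*\min\{\kappa^2,\kappa/\sigma\}$ a single smooth, strongly convex problem with a sparse minimizer defeats every sequence of step sizes. Sparse Polyak attains this order on a family of operators running from hard to soft thresholding.

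## 1. Introduction

Sparse M-estimation seeks an $s^*$-sparse parameter $\theta^*\in\mathbb R^d$ from an empirical loss $f$. A standard approach fixes a support size $s\ge s^*$ and iterates
$$\theta_{t+1}=\Phi_s\big(\theta_t-\gamma_t\nabla f(\theta_t)\big),\tag{1}$$
where $\Phi_s$ returns an $s$-sparse vector. The statistical error bounds grow with $s$, so $s$ should be as small as convergence allows.

With hard thresholding (HT) [3], $s=\mathcal O(\kappa^2s^*)$ suffices [4]. Liu and Barber [5] reduced this to $\mathcal O(\kappa s^*)$ with operators such as reciprocal thresholding (RT), which shrink the entries they keep. Qiao and Maros proposed the adaptive Sparse Polyak step size [1]. They then combined it with these operators [2], on the grounds that HT needs $\kappa^2s^*$ entries even with the best step size.

The available lower bounds prove less than this. Those of Liu and Barber [5, Theorem 2], Axiotis and Sviridenko [6, Appendix D] and de Vazelhes, Yuan and Gu [7] exhibit a bad fixed point for a prescribed step of order $1/L$, where $L$ is the smoothness constant. Adaptive rules take other steps, and occasional long steps are known to improve the dependence of gradient descent on $\kappa$ [8]. Obstructions for wider classes of methods stop at $\kappa s^*$. These include the example of [9], as discussed in [10], and the conditional hardness theorem of [11].

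The two usual arguments cannot close this gap. Let $f$ be $\mu$-strongly convex and $L$-smooth, with $\nabla f(\theta^*)=0$.

- *There is no bad fixed point common to all steps.* A fixed point of HT with step $1/\mu$ minimizes the quadratic lower model of $f$ over $s$-sparse vectors, so it equals $\theta^*$.
- *The true support cannot be hidden.* Suppose $g=\nabla f(\theta)\ne0$ vanishes on the support of $\theta$, and let $\lambda$ be the largest $|g_i|$ on the support of $\theta^*$. Then $\|g\|^2\le2L(f(\theta)-f(\theta^*))\le\kappa s^*\lambda^2$. Once $s\ge\kappa s^*$, a long step therefore brings in a missing true coordinate.

In this work we determine, up to universal constants, the support size that (1) needs when the step sizes are unrestricted. Our lower bound lets the steps increase $f$ and depend on full knowledge of $f$ and $\theta^*$. It shows how much shrinkage is needed for each improvement in sparsity, and that Sparse Polyak already makes the best use of the operator.

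## 2. Setup and Background

### 2.1 Function regularity

The upper bound uses the following condition. It is implied by the RSC and RSS assumptions of [2], with the constants $\bar\mu,\bar L$ defined there.

**Assumption 1.** There are $0<\bar\mu\le\bar L$ such that, whenever $\|\theta-\theta'\|_0\le3s$,
$$\tfrac{\bar\mu}2\|\theta-\theta'\|^2\le f(\theta)-f(\theta')-\langle\nabla f(\theta'),\theta-\theta'\rangle\le\tfrac{\bar L}2\|\theta-\theta'\|^2 .$$
We write $\bar\kappa=\bar L/\bar\mu$.

The lower bounds hold in a smaller class. Let $\mathcal F(\kappa,s^*)$ contain the functions that are globally $\mu$-strongly convex and $L$-smooth with $L/\mu\le\kappa$, and whose unconstrained minimizer $\theta^*$ is $s^*$-sparse. These are noiseless problems.

### 2.2 Sparsifying operators

We use the parametrization of [5]. Given $z$, let $S$ index $s$ entries of largest magnitude and let $\tau=\max_{i\notin S}|z_i|$. A *tie-breaking rule* is a fixed choice of the map $z\mapsto S$. The *lexicographic* rule, used in [1], favors smaller indices.

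For a nonincreasing $\varphi:[1,\infty)\to[0,1]$, set
$$[\Phi_s(z)]_i=\begin{cases}\operatorname{sign}(z_i)\big(|z_i|-\tau\varphi(|z_i|/\tau)\big),&i\in S,\\0,&i\notin S,\end{cases}\tag{2}$$
with $\Phi_s(z)=z$ if $\tau=0$. We call $\sigma=\varphi(1)$ the *shrinkage level*, and read $1/\sigma=\infty$ when $\sigma=0$. The operator is *regular* if $\varphi(u)\ge\sigma/(2u)$ for all $u\ge1$.

Regular operators include HT, written $\Phi_s^{\rm HT}$ ($\varphi=0$), RT ($\varphi(u)=(u-\sqrt{u^2-1})/2$) and soft thresholding to $s$ entries ($\varphi=1$).

## 3. Main Results

We say that a run of (1) *fails* if, for every $t\ge0$,
$$\#\{i:[\theta_t]_i\le0<\theta^*_i\}\ge s^*/4\qquad\text{and}\qquad\|\theta_t-\theta^*\|\ge1 .$$

**Theorem 1.** *There is a universal constant $c_0>0$ with the following property. Let $\Phi_s$ be any operator (2), and suppose*
$$3\le s^*\le s\le c_0\,s^*\min\{\kappa^2,\kappa/\sigma\}.\tag{3}$$
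*Then there are $f\in\mathcal F(\kappa,s^*)$ in dimension $d\le3s$, an $s$-sparse $\theta_0$ and a tie-breaking rule such that (1) fails for every sequence $\gamma_0,\gamma_1,\ldots\ge0$. For HT one can take $\theta_0=0$.*

The instance is fixed before the steps are chosen. The theorem therefore covers Polyak-type rules, line searches, Barzilai–Borwein steps, long-step schedules and randomized rules at once. Since $\nabla f(\theta^*)=0$, it also excludes every limiting error bound proportional to a norm of $\nabla f(\theta^*)$.

The proof lets true coordinates enter the support and controls their signs. On our instance, a gradient step applies one common affine map to a large pool of coordinates. Short steps preserve the order of these coordinates, long steps reverse it, and thresholding preserves it. We place true coordinates near both ends of the order. Since the iterate has zero entries, the true coordinates at the lower end are nonpositive. A long step can make them positive, but only by sending the others to the lower end.

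The guarantees of [2, 5] hold for all tie-breaking rules, so Theorem 1 suffices to show that they are sharp in order. The next result shows that the obstruction does not rest on an unfavorable rule.

**Theorem 2.** *Assume (3) and let $s$ be a power of two. For each statement below there are $f\in\mathcal F(\kappa,s^*)$ and an $s$-sparse $\theta_0$ for which it holds.*

*(i) For HT with lexicographic ties, (1) fails for every sequence $\gamma_t\ge0$.*

*(ii) For the given operator (2) and every tie-breaking rule, (1) fails whenever each $\gamma_t\ge0$ avoids a finite set determined by $\theta_t$.*

For the converse we use the method of [1, 2].

> **Algorithm 1 (Sparse Polyak).** Given a target value $\widehat f$ and an $s$-sparse $\theta_0$, run (1) with
> $$\gamma_t=\frac{\max\{f(\theta_t)-\widehat f,0\}}{5\|\Phi_s^{\rm HT}(\nabla f(\theta_t))\|^2},$$
> taking $\gamma_t=0$ if the gradient vanishes.

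**Theorem 3.** *Let $f$ satisfy Assumption 1, let $\widehat\theta$ be $s^*$-sparse with $f(\widehat\theta)=\widehat f$, and let $\Phi_s$ be regular. If $s\ge s^*+s^*\min\{(120\bar\kappa)^2,120\bar\kappa/\sigma\}$, then for any tie-breaking rule Algorithm 1 satisfies*
$$\|\theta_t-\widehat\theta\|^2\le\Big(1-\frac1{60\bar\kappa}\Big)^t\|\theta_0-\widehat\theta\|^2+\frac{72\|\Phi_s^{\rm HT}(\nabla f(\widehat\theta))\|^2}{\bar\mu^2}.$$

Theorem 3 is a modest extension of [2, Theorem 1], and its step-size analysis follows [1]. It bounds the expansion of $\Phi_s$ directly instead of through relative concavity. This admits soft thresholding, whose relative concavity is at least one [5, Lemma 2]. Adaptive thresholding iterations of this type were analyzed under restricted isometry in [12].

**Corollary 1.** *Fix a regular $\varphi$ and $s^*\ge3$. Let $s_{\min}\ge s^*$ be the least integer such that, for all $s\ge s_{\min}$, all $f\in\mathcal F(\kappa,s^*)$, all $s$-sparse $\theta_0$ and all tie-breaking rules, some nonnegative step sizes make (1) converge to $\theta^*$. Then*
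$$s_{\min}=\Theta\big(s^*\min\{\kappa^2,\kappa/\sigma\}\big),$$
*and Sparse Polyak with $\widehat f=f(\theta^*)$ attains this order.*

This follows at once from Theorems 1 and 3. Table 1 lists the main cases.

**Table 1.** Support size required when the step sizes are unrestricted.

| Operator | $\sigma$ | $s_{\min}$ |
|---|---|---|
| HT, or very weak shrinkage | $\sigma\le1/\kappa$ | $\Theta(\kappa^2s^*)$ |
| Intermediate shrinkage | $1/\kappa\le\sigma\le1$ | $\Theta(\kappa s^*/\sigma)$ |
| RT | $1/2$ | $\Theta(\kappa s^*)$ |
| Soft thresholding | $1$ | $\Theta(\kappa s^*)$ |

The operators of [5, Lemma 5] with $\sigma\le1/2$ are regular. For $s\ge2s^*$ their relative concavity is of order $\min\{\sqrt{s^*/s},\,s^*/(\sigma s)\}$. For these operators and for HT, the requirement in [2] that relative concavity be $\mathcal O(1/\kappa)$ is thus necessary for every step-size rule.

## 4. Conclusion

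For regular operators, the worst-case support size needed by (1) is set by the shrinkage level, and no step-size rule improves on Sparse Polyak by more than a constant factor.

The result concerns orders of growth, and our constant $c_0$ is tiny. Above order $\kappa s^*$ our instances are also not quadratic. Whether long steps can help HT on least squares remains open.

## 5. Appendix

### 5.1 Proof of Theorem 1

**The range $s\le\kappa s^*/36$.** Here the true support can be hidden behind decoys, in the spirit of [9, 10]. Take $d=s^*+2s$. Let $\theta^*$ be the indicator of a set $S^*$ of size $s^*$, and put $u=\theta^*/\|\theta^*\|$. Let $v$ be the unit vector proportional to $1$ on $S^*$ and $2$ elsewhere. Define
$$f(\theta)=\tfrac12(\theta-\theta^*)^\top(I-uu^\top+vv^\top)(\theta-\theta^*).$$
The extreme eigenvalues are $1\pm\sqrt{1-\langle u,v\rangle^2}$, where $\langle u,v\rangle^2=s^*/(s^*+8s)$. The condition number is therefore at most $4/\langle u,v\rangle^2\le36s/s^*\le\kappa$.

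If $\theta$ is $s$-sparse and vanishes on $S^*$, then $\nabla f(\theta)=\theta+\langle v,\theta-\theta^*\rangle v$. After any gradient step, at least $s$ entries outside $S^*$ equal twice the common value on $S^*$. The next iterate thus vanishes on $S^*$ too. Starting from $\theta_0=0$, this proves Theorems 1 and 2 in this range.

**Parameters for $s>\kappa s^*/36$.** Take $c_0=10^{-20}$, so that (3) forces $\kappa>10^{18}$. Put $\varepsilon=10^{-3}$ and $k=\lfloor(s^*-1)/2\rfloor\ge s^*/4$. Let $m$ be a power of two in $[10^{-12}\kappa s^*,10^{-11}\kappa s^*]$, and set
$$N=s+m,\qquad\beta=m/N,\qquad\mu=\varepsilon^2\min\{\beta,k/m\}.$$
Substitution in (3) gives
$$\beta\le\varepsilon^3,\qquad m\ge\varepsilon^{-2}k,\qquad\sigma s\le\varepsilon m,\qquad17/\mu\le\kappa.\tag{4}$$

The coordinates are $0,1,\dots,N$. We call $1,\dots,N$ the *pool* and write $\mathbf 1$ for its indicator. Coordinate $0$ serves only to permit $\theta_0=0$. We work with $x=\theta-He_0$ in one of two settings:

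- $H=0$, the operator is arbitrary, and coordinate $0$ starts and stays at zero;
- $H=1/(\varepsilon\beta)$ and the operator is HT.

Let $\bar x$ be the mean of $x$ over the pool, and define
$$q=\sqrt m\,\bar x,\qquad D=x-\bar x\mathbf 1,\qquad r=\|D\|,\qquad w=(r-2q)_+,\qquad V=q+\varepsilon\beta r.$$
Then $\|x\|^2=q^2/\beta+r^2$ and $\|\nabla q\|^2=\beta$, and $V$ is sublinear in $x$. If $\theta$ is $s$-sparse, at least $m$ pool entries vanish, so $r\ge|q|$. Whenever $r\ge|q|$ and $V\ge1$,
$$r\ge0.99,\qquad-\varepsilon\beta r\le q\le V,\qquad w\le1.01r,\qquad r\le w+2V.\tag{5}$$

**The objective.** Let $\mathcal C=\{x:r\le2q\}$, a circular cone, and let
$$F(x)=\tfrac12r^2+\tfrac{1+4\beta}{200}\operatorname{dist}(x,\mathcal C)^2-1.1q .$$
This function is convex and $2$-smooth. The open set $\{q+2\beta r>0\}$ contains $\{V\ge1\}$, and on it $\operatorname{dist}(x,\mathcal C)=w/\sqrt{1+4\beta}$. So when $r\ge|q|$ and $V\ge1$,
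$$\nabla F=\omega D-b\nabla q,\qquad\omega=1+\frac{w}{100r},\qquad b=1.1+0.02w\le2r.\tag{6}$$
We put $a=\omega+\mu$ and note that $1\le\omega\le a\le1.02$.

Let $I=\{m-k+1,\dots,m\}$ and $I'=\{N+1-i:i\in I\}$. Let $x^*$ equal $\sqrt m/k$ on $I\cup I'$ and zero elsewhere. Define
$$\mathcal G=\Big\{x:\ r\ge|q|,\ \ V\ge1,\ \ \langle D,x^*\rangle\le\sqrt{r^2-q_+^2}-q\Big\}.$$
The first lemma plants the minimizer $x^*$ without changing any gradient on $\mathcal G$.

**Lemma 1.** *There is a convex, $16$-smooth $f_0$ with $\nabla f_0=\nabla F$ on $\mathcal G$ and $\nabla f_0(x^*)=-\mu x^*$.*

*Proof.* We use smooth convex interpolation [13, 14]. If a family of triples $(y,g_y,v_y)$ satisfies
$$v_x\ge v_y+\langle g_y,x-y\rangle+\tfrac1{2M}\|g_x-g_y\|^2\tag{7}$$
for all pairs, then some convex $M$-smooth function has gradient $g_y$ at every $y$.

To recall why, put $p_y=y-g_y/M$ and $h(p)=\sup_y\{v_y-\|g_y\|^2/(2M)+\langle g_y,p-p_y\rangle\}$. By (7), the supremum at $p_x$ is attained at $y=x$, so $g_x\in\partial h(p_x)$. The Moreau envelope $\min_p\{h(p)+\frac M2\|\cdot-p\|^2\}$ is then the required function.

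Take $M=16$, the triples $(x,\nabla F(x),F(x))$ for $x\in\mathcal G$, and the triple $(x^*,-\mu x^*,-0.8)$. Pairs within $\mathcal G$ satisfy (7) because $F$ is convex and $16$-smooth. It remains to check the two inequalities between $x^*$ and a point $x\in\mathcal G$.

We have $\mu\|x^*\|^2\le2\varepsilon^2$ and $\mu\|x\|^2\le2\varepsilon^2r^2$. By (6), $\|\nabla F(x)+\mu x^*\|\le1.1r$, so the last term of (7) is at most $0.04r^2$. One inequality follows from
$$F(x)+\mu\langle x^*,x-x^*\rangle-0.04r^2\ge0.46r^2-1.11r-0.01\ge-0.7 .$$

For the other, (6) gives $F(x)-\langle\nabla F(x),x\rangle\le-r^2/2$ and $\langle\nabla F(x),x^*\rangle\le\omega\langle D,x^*\rangle$. Young's inequality gives
$$\omega\sqrt{r^2-q_+^2}\le0.45(r^2-q_+^2)+0.58 .$$
From $q\ge1-\varepsilon\beta r$ we get $q_+^2\ge2q-1\ge1-2\varepsilon\beta r$ and $\omega q\ge1-1.02\varepsilon\beta r$. Hence
$$F(x)+\langle\nabla F(x),x^*-x\rangle+0.04r^2\le-0.01r^2+2\varepsilon\beta r-0.87\le-0.8 .\qquad\square$$

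Set $f(\theta)=f_0(x)+\frac\mu2\|x\|^2$. Its minimizer $\theta^*=x^*+He_0$ has at most $2k+1\le s^*$ nonzero entries. By (4), $f\in\mathcal F(\kappa,s^*)$.

On $\mathcal G$, a gradient step on $f$ is $z=x-\gamma(\nabla F(x)+\mu x)$. By (6),
$$z_j=(1-\gamma a)x_j+\gamma(\omega q+\beta b)/\sqrt m\qquad(1\le j\le N),\tag{8}$$
$$q(z)=(1-\gamma\mu)q+\gamma\beta b,\qquad r(z)=|1-\gamma a|\,r.\tag{9}$$
The next two lemmas show that the iterates never leave $\mathcal G$.

**Lemma 2.** *Let $\theta$ be $s$-sparse with $V(x)\ge1$, let $\gamma\ge0$, and let $z=x-\gamma(\nabla F(x)+\mu x)$. For any tie-breaking rule, $x^+=\Phi_s(z+He_0)-He_0$ satisfies $V(x^+)\ge1+0.05\gamma\beta$.*

*Proof.* Let $e=z-x^+$. Sublinearity gives $V(x^+)\ge V(z)-V(e)$. The $m+1$ discarded entries have $|e_i|\le\tau$, and the $s$ retained entries have $|e_i|\le\sigma\tau$. By (4),
$$V(e)\le\beta\big(\|e\|_1/\sqrt m+\varepsilon\|e\|\big)\le1.01\beta\sqrt m\,\tau.\tag{10}$$

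*Case $\gamma\beta\le1/1.05$.* By (8), each zero pool entry moves to magnitude $T/\sqrt m$, where $T\le\gamma(1.02|q|+2\beta r)$.

If $H=0$, or if coordinate $0$ of $\theta$ is nonzero, then at least $m+1$ entries of $z+He_0$ have at most this magnitude. Hence $\sqrt m\,\tau\le T$.

Otherwise the operator is HT, and $e$ consists of the $m+1$ smallest entries. Compare them with $m$ of the formerly zero pool entries together with coordinate $0$, whose new magnitude is $\gamma aH\le1.02\gamma r$. The first inequality in (10) gives $V(e)\le\beta(1.01T+2.04\varepsilon\gamma r)$.

In all cases (5) yields $V(e)\le\gamma\beta(1.04V+0.003r)$. By (9), $V(z)\ge V+\gamma\beta(b-0.002r)$. Using $r\le w+2V$,
$$V(x^+)\ge V+\gamma\beta(1.1+0.02w-1.04V-0.005r)\ge(1-1.05\gamma\beta)V+1.1\gamma\beta .$$
The claim follows from $V\ge1$.

*Case $\gamma\beta>1/1.05$.* Now (4), (5) and (9) give
$$0.99\gamma r\le r(z)\le1.02\gamma r,\qquad q(z)\ge1.1\gamma\beta-2\varepsilon^2\gamma\beta r,\qquad|q(z)|\le4\gamma\beta r.$$
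At least $s$ pool entries of $z$ have magnitude at least $\tau$. Thus $m\tau^2\le2\beta\|z\|^2\le4\beta\gamma^2r^2$, and (10) gives $V(e)\le0.08\varepsilon\gamma\beta r$. Therefore
$$V(x^+)\ge1.1\gamma\beta+(0.99-0.002-0.08)\varepsilon\gamma\beta r\ge1+0.05\gamma\beta.\qquad\square$$

Call a vector *monotone* if its pool entries are nondecreasing or nonincreasing in the index.

**Lemma 3.** *(a) There is a tie-breaking rule under which $\Phi_s$ maps monotone vectors to monotone vectors.*

*(b) If $\theta$ is monotone and $s$-sparse and $V(x)\ge1$, then $x\in\mathcal G$, and $x\le0$ on $I$ or on $I'$.*

*Proof.* By symmetry, assume the pool is nondecreasing.

(a) Among pool entries equal to $\tau$, discard those of smallest index first. Among those equal to $-\tau$, discard those of largest index first. The discarded pool entries then lie between the retained negative and the retained positive ones. On magnitudes, the retained entries pass through $u\mapsto u-\tau\varphi(u/\tau)$, which is nonnegative and increasing. So the output is nondecreasing.

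(b) At least $m$ pool entries vanish, so $x_i\le0$ for $1\le i\le m$, and in particular on $I$. Let $-u$ and $u'$ be $\sqrt m$ times the means of $D$ over $I$ and $I'$. Then $u\ge q$ and $\langle D,x^*\rangle=u'-u$.

By monotonicity, the mean of $D$ over the first $m$ pool entries is at most $-u/\sqrt m$. Its mean over the last $m$ is at least $u'/\sqrt m$. Cauchy–Schwarz gives $u_+^2+(u')_+^2\le r^2$. Hence $u'-u\le\sqrt{r^2-q_+^2}-q$. $\square$

**Completion of the proof.** For HT, take $H=1/(\varepsilon\beta)$ and $\theta_0=0$, which has $V=1$. For other operators, take $H=0$ and any monotone $s$-sparse $\theta_0$ supported on the pool with $q\ge1$.

Suppose $\theta_t$ is monotone and $s$-sparse with $V\ge1$. By Lemma 3(b), the gradient step on $f$ is given by (8), which is monotone for every $\gamma_t$. By Lemmas 3(a) and 2, $\theta_{t+1}$ has the same three properties.

By induction, every iterate is nonpositive on $I$ or on $I'$. These sets have size $k\ge s^*/4$, and $\|\theta_t-\theta^*\|^2\ge m/k\ge1$. $\blacksquare$

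### 5.2 Proof of Theorem 2

Only the range $s>\kappa s^*/36$ remains. Take $H=0$ and delete coordinate $0$. Since $m$ and $s$ are powers of two, the pool splits into $K=1/\beta$ consecutive blocks of size $m$.

The *value* of a block is $\sqrt m$ times the mean of its entries. Write $A$ and $B$ for the first and last blocks, which contain $I$ and $I'$, and $C_j$ for the others. We use the same letters for their values. Start from a block-constant $\theta_0$ with strictly increasing values, $A=0$ and $q\ge1$.

**Part (ii).** The intercept $\omega q+\beta b$ in (8) is positive. This is clear if $q\ge0$. If $q<0$, then $w\ge r$, so $\beta b\ge0.02\beta r>-\omega q$ by (5).

Two blocks with distinct values therefore reach equal magnitudes for at most two values of $\gamma$. Outside this finite set of steps, exactly one block is discarded, whatever the tie-breaking rule, and the values remain strictly monotone. The induction of Section 5.1 then applies unchanged.

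**Part (i).** Renumber the coordinates so that $A$ and $B$ are the last two blocks. On a block-constant vector, lexicographic HT zeroes one block of least magnitude, and chooses $A$ or $B$ if either qualifies. It preserves every strict inequality between block values.

The difficulty is the step $\gamma=1/a$, which makes all values equal. We handle it with a small perturbation of $f$.

*The perturbation.* Let $\zeta>0$ be small in terms of $m$, $K$ and $\mu$. Let $\delta(\cdot)$ equal $\zeta^2$ on $[-\zeta,\zeta]$, vanish outside $(-2\zeta,2\zeta)$, and be linear in between. Put $\Psi(y)=-\int_y^\infty\delta$. Fix a smooth $\chi$ equal to $1$ on $(-\infty,-\frac12]$ and to $0$ on $[0,\infty)$.

With $\bar C$ the mean of the $C_j$, let $y_A=A-\bar C$ and $y_B=B-\bar C$. Define
$$P=(1+\mu)\tfrac{K-2}{K-1}\big[\chi(A-B)\Psi(y_B)+\chi(B-A)\Psi(y_A)\big].$$
Then $\|\nabla P\|=\mathcal O(\zeta^2)$ and $\nabla P$ is $\mathcal O(\zeta)$-Lipschitz. Also $P=0$ near $x^*$, where $y_A=y_B=1$. For small $\zeta$, the function $f+P$ thus has minimizer $x^*$ and condition number at most $17/\mu\le\kappa$. We run HT on $f+P$.

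*The invariant set.* Let $\mathcal S_{AB}$ consist of the block-constant vectors that have a zero block, satisfy $V\ge1$, and obey
$$A<B,\qquad A<C_j\le B+\delta(y_B)\quad\text{for all }j,\tag{11}$$
with the last inequality strict if $\delta(y_B)=0$. Define $\mathcal S_{BA}$ by exchanging $A$ and $B$. On $\mathcal S_{AB}$ we have $A\le0$, and $\theta_0\in\mathcal S_{AB}$. By symmetry, it suffices to show that one iteration maps $\mathcal S_{AB}$ into $\mathcal S_{AB}\cup\mathcal S_{BA}$.

Let $x\in\mathcal S_{AB}$. Then $\langle D,x^*\rangle=(A-q)+(B-q)$ and $(A-q)^2+(B-q)^2\le r^2$. Since $A\le0$, it follows that $x\in\mathcal G$.

For $H=0$, the proof of Lemma 2 shows that $V(z)-1.01\beta\sqrt m\,\tau(z)\ge1+0.05\gamma\beta$ for the unperturbed step. The left side is Lipschitz in $z$, and $P$ moves $z$ by $\mathcal O(\gamma\zeta^2)$. So $V\ge1$ is preserved, and only (11) remains to be checked.

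All block values lie in $[A,B+\zeta^2]$, so $1\le V\le(1+\varepsilon\sqrt\beta)(B-A+\zeta^2)$. Hence $B-A\ge0.9$, and near $x$ we have $\chi(A-B)=1$ and $\chi(B-A)=0$. Write $\delta=\delta(y_B)$ and $\eta=\gamma a$. Primes denote values after the gradient step.

*Case $\delta=0$.* Here $A<C_j<B$, and the step is (8). If $\eta\ne1$, this strict order is preserved or reversed, and HT keeps it.

If $\eta=1$, all values coincide. The common value is positive, because the next iterate has $V\ge1$. HT zeroes $A$ or $B$, and the other one equals every $C_j$. Since $\delta(0)>0$, the result lies in $\mathcal S_{AB}\cup\mathcal S_{BA}$.

*Case $\delta>0$.* The numbers $B+\delta-C_j$ are nonnegative with mean at most $3\zeta$, so each is at most $3K\zeta$. The zero block must be $A$. Otherwise all other values would be $\mathcal O(K\zeta)$, and $A\le0$ would give $V<1$.

Thus $B\ge0.9$ and, for small $\zeta$, $q\ge0.8$ and $r<2q$. So $w=0$ and $a=1+\mu$. The step gives $A'=\gamma(q+1.1\beta)$ and
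$$C_j'-A'=(1-\eta)C_j+\frac{\eta\delta}{K-1},\qquad B'+\delta-C_j'=(1-\eta)(B+\delta-C_j).\tag{12}$$

Suppose first that $\eta\le1$. Then $0\le A'<C_j'\le B'+\delta$, and $B'\ge(1-\eta)B+\eta q/a-\zeta^2>0$. So HT zeroes $A$ or $B$.

- Suppose it zeroes $A$. By (12), $-\delta\le y_B'\le y_B$, so $\delta(y_B')\ge\delta$. The result lies in $\mathcal S_{AB}$.
- Suppose it zeroes $B$. Then $0<B'\le A'<C_j'\le A'+\zeta^2$, so $\delta(y_A')=\zeta^2$. The result lies in $\mathcal S_{BA}$.

Suppose now that $\eta>1$. Then (12) gives $B'+\delta\le C_j'<A'+\delta$, so $B'$ is strictly the smallest value.

- If $C_j'<A'$ for all $j$, HT keeps the strict order, and the result lies in $\mathcal S_{BA}$.
- Otherwise the first identity in (12) forces $\eta-1\le\zeta^2$. By the second, all values then lie in $[B',B'+2\zeta^2]$. They are positive because $A'\ge1/2$. So HT zeroes $B$, we have $\delta(y_A')=\zeta^2$, and the result again lies in $\mathcal S_{BA}$. $\blacksquare$

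### 5.3 Proof of Theorem 3

**Expansion of the operator.** Let $\widehat S$ be the support of $\widehat\theta$ and put $\rho=s^*/(s-s^*)\le1$. For any $z$, let
$$a_1=\|(z-\widehat\theta)_{\widehat S}\|,\qquad a_2=\|z_{S\setminus\widehat S}\|,\qquad\nu=\sqrt{s^*}\,\tau\le\sqrt\rho\,a_2 .$$
Thresholding moves each entry by at most $\tau$. By regularity, it lowers the square of each retained entry by at least $\sigma\tau^2/2$. Hence
$$\|\Phi_s(z)-\widehat\theta\|^2\le a_1^2+a_2^2+2a_1\nu+\nu^2-\frac{\sigma\nu^2}{2\rho}.$$
Now use either $2a_1\nu\le\sqrt\rho\,(a_1^2+a_2^2)$ or $2a_1\nu-\sigma\nu^2/(2\rho)\le2\rho a_1^2/\sigma$. This gives
$$\|\Phi_s(z)-\widehat\theta\|^2\le\big(1+2\min\{\sqrt\rho,\rho/\sigma\}\big)(a_1^2+a_2^2)\le\Big(1+\frac1{60\bar\kappa}\Big)(a_1^2+a_2^2).\tag{13}$$

**Contraction of the gradient step.** Write $h=\theta_t-\widehat\theta$, $g=\nabla f(\theta_t)$, $\widehat g=\nabla f(\widehat\theta)$ and $\Delta=f(\theta_t)-\widehat f$. Put $G=\|\Phi_s^{\rm HT}(g)\|$ and $\widehat G=\|\Phi_s^{\rm HT}(\widehat g)\|$.

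Take $z=\theta_t-\gamma_tg$. The union of $S$, $\widehat S$ and the support of $\theta_t$ has at most $3s$ elements. Also $\langle g,h\rangle\ge\Delta+\bar\mu\|h\|^2/2$. Therefore
$$a_1^2+a_2^2\le\|h\|^2-2\gamma_t\langle g,h\rangle+3\gamma_t^2G^2\le(1-\gamma_t\bar\mu)\|h\|^2.\tag{14}$$

Suppose $\|h\|>6\widehat G/\bar\mu$, and let $E=\Delta-\langle\widehat g,h\rangle\ge\bar\mu\|h\|^2/2$. Then $|\langle\widehat g,h\rangle|\le\sqrt2\,\widehat G\|h\|\le E/2$, so $\Delta\ge E/2>0$ and $g\ne0$.

The function $f(\theta)-\widehat f-\langle\widehat g,\theta-\widehat\theta\rangle$ is nonnegative at $\theta=\theta_t-\Phi_s^{\rm HT}(g-\widehat g)/\bar L$. The upper bound in Assumption 1 then gives $\|\Phi_s^{\rm HT}(g-\widehat g)\|^2\le2\bar LE$. Since $\widehat G\le\sqrt{2\bar\mu E}/6$, we get $G\le\frac76\sqrt{2\bar LE}$, and so $\gamma_t\ge1/(30\bar L)$. By (13) and (14), the squared error contracts by the factor $1-1/(60\bar\kappa)$.

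If $\|h\|\le6\widehat G/\bar\mu$, the same two inequalities show that it grows by at most the factor $1+1/(60\bar\kappa)$. In both cases
$$\|\theta_{t+1}-\widehat\theta\|^2\le\Big(1-\frac1{60\bar\kappa}\Big)\|h\|^2+\frac1{60\bar\kappa}\cdot\frac{72\widehat G^2}{\bar\mu^2}.$$
Iterating this inequality proves the theorem. $\blacksquare$
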